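# The Largest Attack Budget That Non-Parametric Two-Sample Tests Can Withstand

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test (TST) is often fitted on clean training data and then run on test data whose points an adversary can move by $\epsilon$ in $\ell_\infty$ norm. Xu et al. (2022) stated a lower bound on the power of kernel TSTs in this setting. First, we show that their bound fails as stated, and we replace it by a two-sided finite-sample bound with no dependence on the data dimension. Second, we determine the largest budget that *any* TST can withstand for bounded densities with a Hölder-smooth difference. The answer is sharp up to constants, including logarithms, for all training sizes, all test sizes and all levels up to $1/4$. It has four regimes. In high dimension, a constant-factor increase in $\epsilon$ can force a polynomial increase in the sample size. The optimal attack transports the test points one at a time according to a posterior distribution. The optimal defense uses soft-thresholded local likelihood ratios.

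## 1. Introduction

Non-parametric TSTs decide whether two samples share a distribution. Many of them learn a kernel on one pair of samples and apply it to another (Liu et al., 2020). Xu et al. (2022) showed experimentally that small perturbations of the second pair can destroy the power of such tests. Their main theorem bounds the power under attack from below, in terms of the training size $n_{\rm tr}$, the test size $n_{\rm te}$, the level $\alpha$ and the budget $\epsilon$.

Optimal robust TSTs have since been found for an adversary who replaces a few points (Schrab & Kim, 2025). For an adversary who moves every point slightly, we know of no matching upper and lower bounds. This paper provides them in all four parameters.

First, we revisit kernel TSTs (Section 3.1). Proposition 1 is a counterexample to the bound of Xu et al. Theorem 1 replaces that bound. It identifies the quantity that governs the power under attack and shows that max-min training nearly maximizes it.

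Then, we consider all TSTs (Section 3.2). Our main result, Theorem 2, concerns $s$-smooth differences of $L^2$ size at least $\rho$. The critical budget grows from $\rho^{2+1/s}$ to $\rho^{1+1/s}$ as data are added, and we find its order at every stage.

Lastly, we construct the attack (Section 3.3) and the defense (Section 4) that prove the two halves of Theorem 2.

## 2. Non-Parametric Two-Sample Tests under Attack

This section fixes the setting. Appendix C compares our results with earlier work.

### 2.1 Problem Formulation

Let $\mathbb P,\mathbb Q$ be distributions on a closed set $\mathcal X\subset\mathbb R^d$. The *training pair* has $n_{\rm tr}$ independent points from each. The independent *test pair* is $S_{\mathbb P}=(X_i)_{i\le n_{\rm te}}$, $S_{\mathbb Q}=(Y_i)_{i\le n_{\rm te}}$.

A TST $\mathcal J$ is a possibly randomized function of both pairs, with $\mathcal J=1$ meaning rejection. It is *valid* if, for every fixed training pair, it rejects with probability at most $\alpha$ whenever the two test sets are drawn from one distribution. This is the usual guarantee for a learned kernel: training selects the test, and the verdict concerns the test pair. We write $\ell=\log(1/\alpha)$.

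An *attack* replaces each $Y_i$ by some $\tilde Y_i\in\mathcal X$ with $\|\tilde Y_i-Y_i\|_\infty\le\epsilon$. It may depend on $\mathbb P$, $\mathbb Q$, all samples and the randomness of the test. The *power under attack* is
$$\mathrm{TP}_\epsilon(\mathcal J)=\inf_{\text{attacks}}\Pr\big(\mathcal J=1\text{ on }(S_{\mathbb P},\tilde S_{\mathbb Q})\big).$$

### 2.2 Test Statistic and Test Criterion

For a kernel $k$ with mean embeddings $e_{\mathbb P},e_{\mathbb Q}$, the maximum mean discrepancy is $\mathrm{MMD}=\|e_{\mathbb P}-e_{\mathbb Q}\|$ (Gretton et al., 2012). Its square is estimated by
$$\widehat{\mathrm{MMD}}^2=\frac1{n(n-1)}\sum_{i\ne j}H_{ij},\qquad H_{ij}=k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(X_j,Y_i).$$
The usual training criterion is $\mathcal F=\mathrm{MMD}^2/\sigma_{\mathcal H_1}$, where $\sigma_{\mathcal H_1}^2=4\operatorname{Var}\mathbb E[H_{12}\mid X_1,Y_1]$.

## 3. Adversarial Attacks and Their Limits

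### 3.1 Theoretical Analysis of Kernel TSTs

We use the three assumptions of Xu et al.

**Assumption 1.** The parameter set $\Theta\subset\mathbb R^\kappa$ lies in a norm ball of radius $R_\Theta$.

**Assumption 2.** $k_\theta(x,x)\le\nu$ for all $\theta$ and $x$.

**Assumption 3.** $k_\theta(x,y)$ is $L_1$-Lipschitz in $\theta$, and $L_2$-Lipschitz in each of $x,y$ for the Euclidean norm.

Let $\mathcal F^*$ be the best criterion among kernels with $\sigma_{\mathcal H_1}\ge s_0>0$. Theorem 2 of Xu et al. asserts that, with probability $1-\delta$, the learned test has power under attack at least
$$\Phi\Big[\sqrt{n_{\rm te}}\Big(\mathcal F^*-C_1\sqrt{\tfrac{\log(\sqrt{n_{\rm tr}}/\delta)}{n_{\rm tr}}}-C_2L_2\epsilon\sqrt{\tfrac{d\log(\sqrt{n_{\rm te}}/\delta)}{n_{\rm te}}}\Big)-C_3\sqrt\ell\Big].\tag{1}$$
Here $\Phi$ is the normal distribution function, and the constants do not depend on the sample sizes.

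**Proposition 1.** *For every $\epsilon>0$ there is an instance of Assumptions 1 to 3 in which (1) tends to $1$ as $n_{\rm tr}=n_{\rm te}\to\infty$, while every valid TST has $\mathrm{TP}_\epsilon\le\alpha$.*

See Appendix B.1 for the proof.

**Remark 1.** The derivation of (1) treats the difference between the attacked and clean statistics as centered. In our instance its mean is $-\mathrm{MMD}^2$ at every sample size.

To repair the bound, define
$$M_\epsilon(\theta)=\inf_{\mathbb Q'}\mathrm{MMD}(\mathbb P,\mathbb Q';k_\theta).$$
The infimum is over laws of $Y'\in\mathcal X$ that can be coupled with $Y\sim\mathbb Q$ so that $\|Y'-Y\|_\infty\le\epsilon$. For a pair of samples, let $\hat M_\epsilon(\theta)$ be the smallest distance between the two empirical embeddings that an attack can produce.

**Theorem 1.** *Under Assumptions 1 to 3, let $n_{\rm te}\ge2$, and let $\mathcal J_\theta$ reject when $n_{\rm te}\widehat{\mathrm{MMD}}^2>4\nu(\sqrt\ell+2^{-1/2})^2$.*

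*(a) The test $\mathcal J_\theta$ has level $\alpha$. With $x=M_\epsilon(\theta)\sqrt{n_{\rm te}/(4\nu)}$,*
$$1-e^{-(x-\sqrt\ell-2)_+^2}\le\mathrm{TP}_\epsilon(\mathcal J_\theta)\le e^{-(\sqrt\ell-x)_+^2}.$$

*(b) If $\hat\theta$ maximizes $\hat M_\epsilon$ on the training pair, then with probability at least $1-\delta$,*
$$M_\epsilon(\hat\theta)\ge\sup_\theta M_\epsilon(\theta)-\sqrt{\frac{4\nu}{n_{\rm tr}}}\bigg(4+2\sqrt{\kappa\log\Big(1+\frac{2R_\Theta L_1n_{\rm tr}}\nu\Big)+\log\frac2\delta}\bigg).$$

*(c) $M_\epsilon(\theta)^2\ge\mathrm{MMD}^2(\mathbb P,\mathbb Q;k_\theta)-4L_2\epsilon\sqrt d$.*

See Appendix B.2 for the proof.

**Remark 2.** By (a), the power passes from low to high at $x=\sqrt\ell+O(1)$. Neither (a) nor (b) involves $d$ or $L_2$. For the kernels in (1), part (c) gives $M_\epsilon^2\ge s_0\mathcal F-4L_2\epsilon\sqrt d$. This penalty does not decay with $n_{\rm te}$.

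### 3.2 Theoretical Analysis of All TSTs

Theorem 1 leaves open whether another test could withstand a larger budget. We now settle this for a standard non-parametric class.

Let $\mathcal X=[0,1]^d$, and fix $s,L>0$ and $B\ge2$. Let $\mathcal A(\rho)$ consist of the pairs of densities $p,q\le B$ such that $\|p-q\|_2\ge\rho$ and $p-q$ is $(s,L)$-Hölder. The last condition means that the partial derivatives of order $\lceil s\rceil-1$ are Hölder continuous with constant $L$ and exponent $s-\lceil s\rceil+1$.

Put $N=n_{\rm tr}+n_{\rm te}$ and
$$\mu=\min\{N\rho^{d/s},\rho^{-2}\},\qquad\Gamma=\frac{n_{\rm te}\,\mu\rho^4}{\ell},\qquad\Lambda=1+\log\max\{1,\Gamma\}.$$
Here $\mu$ is the average number of points in a cube of side $\rho^{1/s}$, capped at $\rho^{-2}$, and $\Gamma$ is the signal-to-noise ratio without attack. The *critical budget* is
$$\epsilon^*=m\,\rho^{2+1/s},\qquad m=\max\Big\{1,\ \min\big\{\mu,\sqrt{\mu\Lambda},1/\rho\big\}\Big\}.\tag{2}$$

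**Theorem 2.** *There are $c,C,\rho_0>0$, depending only on $(d,s,L,B)$, such that the following hold for all $0<\rho\le\rho_0$, $0<\alpha\le1/4$, $n_{\rm tr}\ge0$, $n_{\rm te}\ge1$ and $\epsilon\ge0$.*

*(a) Algorithm 2 is a valid TST, and for every $(p,q)\in\mathcal A(\rho)$ it has*
$$\mathrm{TP}_\epsilon\ge1-C\Big(\frac1{\sqrt\Gamma}+\frac\epsilon{\epsilon^*}\Big).$$

*(b) If $\Gamma\le c$ or $\epsilon\ge C\epsilon^*$, then every valid TST has $\mathrm{TP}_\epsilon\le1/2$ for some $(p,q)\in\mathcal A(\rho)$.*

The two parts are proved in Appendices B.4 and B.5.

**Remark 3.** When $\Lambda\le1/\rho$, formula (2) has four regimes.

| Points per cube | Critical budget $\epsilon^*$ |
|---|---|
| $\mu\le1$ | $\rho^{2+1/s}$ |
| $1\le\mu\le\Lambda$ | $N\rho^{2+(d+1)/s}$ |
| $\Lambda\le\mu\le\rho^{-2}/\Lambda$ | $\sqrt{N\Lambda}\,\rho^{2+(d+2)/(2s)}$ |
| $\mu\ge\rho^{-2}/\Lambda$ | $\rho^{1+1/s}$ |

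Following Schmidt et al. (2018), Xu et al. suggested that robust TSTs need more training data. The table shows how much robustness the extra data can give.

**Remark 4.** Fix $\alpha$ and take $n_{\rm tr}=n_{\rm te}=n$. Without attack, $n\asymp\rho^{-2-d/(2s)}$ is necessary and sufficient. Theorem 2 adds two facts.

- The same $n$ suffices when $\epsilon$ is a small multiple of $\rho^{2+1/s}$. Once $\epsilon\ge C\rho^{2+1/s}$, every test needs $n\gtrsim\rho^{-d/s}$. For $d>4s$, this is a polynomial jump.
- Withstanding a small fixed multiple of $\rho^{1+1/s}$ takes $n\asymp\rho^{-2-d/s}/\log(1/\rho)$. No sample size suffices against a large multiple.

### 3.3 Generation of Optimal Adversarial Pairs

**Formulation.** Let $1/h$ be an even integer with $C_0\rho^{1/s}\le h\le2C_0\rho^{1/s}$, where $C_0$ is a large constant. Split the half-cube $\{x_1<1/2\}$ into cells $I_k$ of side $h$, and call the other half the *reservoir*.

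Fix a nonzero $\Psi\in C_c^\infty((0,1)^d)$ such that $\psi=\partial_1\Psi$ satisfies $|\psi|\le1$. Then $|\Psi|\le1$ and $\int\psi=0$. Let $\Psi_k,\psi_k$ be these functions composed with the translation and dilation that map $I_k$ onto the unit cube.

Draw $\xi_k$ independently and uniformly from $\{-1,0,1\}$. Let $p_\xi=1-|\xi_k|/2$ on $I_k$, and spread the remaining mass uniformly on the reservoir. Set
$$q_\xi=p_\xi\Big(1+\gamma\sum_k\xi_k\psi_k\Big),\qquad\gamma=4\rho/\|\psi\|_2.\tag{3}$$
Cells with $\xi_k=0$ are decoys. They are heavier than the others, so an unusually crowded cell is unlikely to contain a bump.

**Realization.** Flattening a bump requires a displacement of order $\gamma h$. The attack saves budget by flattening only the posterior mean of the bump.

The *label* of a point is its cell, or the reservoir. Let $\mathcal G_i$ be generated by the training pair, $S_{\mathbb P}$, the labels of all points of $S_{\mathbb Q}$, and $Y_1,\dots,Y_i$.

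> **Algorithm 1: Posterior Transport Attack.** For $i=1,\dots,n_{\rm te}$:
> 1. If $Y_i$ is in the reservoir, set $\pi_i=0$ and $\tilde Y_i=Y_i$, and go to the next point.
> 2. Otherwise let $I_k$ be its cell, and compute $\pi_i=\mathbb E[\xi_k\mid\mathcal G_{i-1}]$.
> 3. If $\gamma h|\pi_i|\le\epsilon$, obtain $\tilde Y_i$ by adding $\gamma h\pi_i\Psi_k(Y_i)$ to the first coordinate of $Y_i$. Otherwise set $\tilde Y_i=Y_i$.

## 4. Defending Non-Parametric TSTs Optimally

### 4.1 Soft-Thresholded Likelihood Ratios

Algorithm 1 needs the most budget in cells where the evidence is strongest. The defense therefore gives those cells exponentially more weight, while limiting the growth of the weights to control the variance.

We begin with a known fact about binning (Ingster, 1987; Arias-Castro et al., 2018).

**Lemma 1.** *There are $c_0\in(0,1]$ and $c_1>0$, depending only on $(d,s,L)$, with the following property. Let $1/h$ be a multiple of $\lceil s\rceil$ with $h\le c_0\rho^{1/s}$, and split the cube into $K=h^{-d}$ cells $I_k$ of side $h$. For $(p,q)\in\mathcal A(\rho)$, the numbers $z_k=K|\int_{I_k}(p-q)|$ satisfy $r^2:=K^{-1}\sum_kz_k^2\ge c_1\rho^2$.*

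For $0<t\le1/2$, $\sigma>0$ and counts $a,b$, define
$$H=2e^{2\sigma^2+4},\qquad\varphi(z)=H\log(1+z/H),\qquad\mathcal E(a,b)=(1+t)^a(1-t)^b,$$
$$w_t(a,b)=\varphi(\mathcal E(a,b))-\varphi(\mathcal E(b,a)).$$

**Lemma 2.** *Let $A\sim\mathrm{Poi}(x)$ and $A'\sim\mathrm{Poi}(y)$ be independent, with $t^2(x+y)\le\sigma^2$. Put $u=t(x-y)$ and $\bar w=\bar w(x,y)=\mathbb Ew_t(A,A')$.*

*(i) The function $w_t$ is antisymmetric, increasing in $a$ and decreasing in $b$, with unit increments of size at most $3Ht$. Hence $|w_t(a,b)|\le3Ht|a-b|$ and $\operatorname{Var}w_t(A,A')\le9H^2t^2(x+y)$.*

*(ii) The mean $\bar w$ has the sign of $u$, and $|u|\le|\bar w|\le\min\{3H|u|,\,2\sinh|u|\}$.*

*(iii) $\mathbb E|w_t(A,A')|\le|\bar w|+2\min\{1,x+y\}$.*

*(iv) If $x^\pm,y^\pm\ge0$ are within $\zeta$ of $x,y$ respectively, then*
$$\bar w(x^+,y^-)-\bar w(x^-,y^+)\le\min\big\{12Ht\zeta,\ 2\sinh(2t\zeta)(|\bar w|+2)\big\}.$$

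See Appendix B.3 for both proofs.

**Remark 5.** Part (iii) and the second bound in (iv) do not involve $H$. Increasing $\sigma$ thus permits a larger $t$ and a stronger signal, and the exponential cost appears only in the variance. Choosing $\sigma^2$ of order $\Lambda$ gives the factor $\sqrt\Lambda$ in (2).

### 4.2 The Robust Test

> **Algorithm 2: Robust TST.**
> 1. Take the grid of Lemma 1, with $c_0\rho^{1/s}/2\le h\le c_0\rho^{1/s}$.
> 2. Block 2 consists of the last $\lfloor n_{\rm te}/2\rfloor$ points of each test set. Block 1 is the training pair if $n_{\rm tr}\ge n_{\rm te}$, and otherwise the first $\lfloor n_{\rm te}/2\rfloor$ points of each test set.
> 3. Put $n_1=N/10$ and $n_2=n_{\rm te}/5$. Keep the first $\mathrm{Poi}(n_i)$ points of each set in block $i$, using four independent draws. Accept if a set is too short.
> 4. Put $v=\min\{\Lambda,1/(\mu\rho^2)\}$, $\sigma^2=v/16$, $\mu_i=n_i/K$ and $t_i=\min\{1/2,\sigma/\sqrt{2B\mu_i}\}$.
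> 5. Let $A_{ik},A'_{ik}$ count the two sets of block $i$ in $I_k$. Put $W_{ik}=w_{t_i}(A_{ik},A'_{ik})/(\mu_it_i)$.
> 6. Reject if $T>\tau$, where
> $$T=\frac1K\sum_kW_{1k}W_{2k},\qquad\tau=\frac H{n_2}\Big(18\ell\sum_k(A_{2k}+A'_{2k})W_{1k}^2\Big)^{1/2}.$$

The test does not use $\epsilon$.

**Remark 6.** When $n_{\rm tr}\ge n_{\rm te}$, the proof also applies with $W_{2k}=(A_{2k}-A'_{2k})/\mu_2$. Then $T$ compares the two test sets through the learned function $f=\sum_kW_{1k}\mathbf 1_{I_k}$. So a witness test in the sense of Kübler et al. (2022) attains the critical budget.

**Remark 7.** The proof gives rejection simultaneously for all perturbations of both test sets. Suppose we reject only when Algorithm 2 rejects every $\epsilon$-perturbation of the observed test pair. This test has level $\alpha$ even when null data are attacked, and it satisfies Theorem 2(a) with $2\epsilon$ on the right-hand side. Protecting the level therefore does not change the order of the critical budget.

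## 5. Conclusions

We replaced the power bound of Xu et al. by a two-sided bound for kernel TSTs, and we found the largest attack budget that any TST can withstand over $\mathcal A(\rho)$.

The results have limitations. The constants in Theorem 2 depend on $d$, and Algorithm 2 uses $s$, $L$, $B$ and $\rho$. Our hard instances have a smooth difference but discontinuous densities. Future work includes (a) adaptation to unknown smoothness and (b) the critical budget when both densities are smooth.

## A. Notation Table

| Notation | Description |
|---|---|
| $\ell$, $N$ | $\log(1/\alpha)$ and $n_{\rm tr}+n_{\rm te}$ |
| $\mu,\Gamma,\Lambda,m,\epsilon^*$ | Defined in Section 3.2; note that $1\le m\le1/\rho$ |
| $\chi$ | The relative budget $\epsilon/\epsilon^*$ |
| $\lesssim,\gtrsim,\asymp$ | Comparisons up to constants depending only on $(d,s,L,B)$ |

## B. Theoretical Analysis

We use McDiarmid's inequality (Boucheron et al., 2013). If a function $F$ of independent variables changes by at most $c_j$ when the $j$th variable changes, then $\Pr(F-\mathbb EF\ge y)\le\exp(-2y^2/\sum_jc_j^2)$ for $y>0$.

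### B.1 Proof of Proposition 1

Take $\mathcal X=\mathbb R$, $k_\theta(x,y)=e^{-(x-y)^2/2}$ for all $\theta$, $\mathbb P=\mathcal N(0,1)$ and $\mathbb Q=\mathcal N(\epsilon,1)$. The function $f=e_{\mathbb P}-e_{\mathbb Q}$ is continuous and nonconstant, so $\sigma_{\mathcal H_1}^2=4\operatorname{Var}(f(X)-f(Y))>0$. With $s_0=\sigma_{\mathcal H_1}$ we have $\mathcal F^*>0$, and (1) tends to $1$.

The attack $\tilde Y_i=Y_i-\epsilon$ produces two independent samples from $\mathbb P$, independent of the training pair. A valid test rejects them with probability at most $\alpha$. ∎

### B.2 Proof of Theorem 1

For a pair of size $n$, put $\omega=\sqrt{4\nu/n}$. We first show that, for $y>0$,
$$\Pr(\hat M_\epsilon\le M_\epsilon-\omega y)\le e^{-y^2},\qquad\Pr\big(\hat M_\epsilon>M_\epsilon+\omega(y+2^{-1/2})\big)\le e^{-y^2}.\tag{4}$$
Optimizers over perturbation balls can be chosen measurably, because the balls are compact and the objectives are continuous.

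The first bound is trivial if $M_\epsilon=0$. Otherwise, note that the embeddings of the feasible laws $\mathbb Q'$ form a convex set. Projecting $e_{\mathbb P}$ onto its closure gives a unit-norm function $f$ with $\mathbb Pf-\mathbb Q'f\ge M_\epsilon$ for every feasible $\mathbb Q'$.

Let $f^\epsilon(y)$ be the maximum of $f$ on the $\epsilon$-ball around $y$ in $\mathcal X$. Moving $Y$ to a maximizer is feasible, so $\mathbb Pf-\mathbb Qf^\epsilon\ge M_\epsilon$. Also
$$\hat M_\epsilon\ge\frac1n\sum_i\big(f(X_i)-f^\epsilon(Y_i)\big).$$
McDiarmid's inequality, with $2n$ differences equal to $2\sqrt\nu/n$, gives the first bound.

For the second bound, move the $Y_i$ independently to a feasible law $\mathbb Q'$. The distance between the empirical embeddings then has mean at most $\mathrm{MMD}(\mathbb P,\mathbb Q')+\sqrt{2\nu/n}$ and the same bounded differences. Apply McDiarmid's inequality and let $\mathbb Q'$ approach the infimum.

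**(a)** Let $V$ be the distance between the empirical embeddings of any pair. Then
$$(n-1)\widehat{\mathrm{MMD}}^2=nV^2-\frac1n\sum_iH_{ii},\qquad V^2\le\frac1n\sum_iH_{ii}\le4\nu.$$
So rejection implies $V>\omega(\sqrt\ell+2^{-1/2})$, and $V>\omega(\sqrt\ell+2)$ implies rejection. Both power bounds follow from (4). The level is the upper bound in the case $\mathbb P=\mathbb Q$, $\epsilon=0$.

**(b)** Take $n=n_{\rm tr}$ and a net of $\Theta$ of radius $\nu/(L_1n)$, with $N_\Theta\le(1+2R_\Theta L_1n/\nu)^\kappa$ points. Moving $\theta$ to the net changes every squared MMD by at most $\omega^2$. It therefore changes $M_\epsilon$ and $\hat M_\epsilon$ by at most $\omega$.

Apply (4) on the net with $y^2=\log(2N_\Theta/\delta)$. With probability at least $1-\delta$,
$$\hat M_\epsilon(\hat\theta)\ge\sup_\theta M_\epsilon(\theta)-\omega(y+1),\qquad M_\epsilon(\hat\theta)\ge\hat M_\epsilon(\hat\theta)-\omega(y+3).$$
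Combining these proves (b).

**(c)** Moving $\mathbb Q$ to a feasible law changes the within-$\mathbb Q$ term and the cross term of $\mathrm{MMD}^2$ by at most $2L_2\epsilon\sqrt d$ each. ∎

### B.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $b=\lceil s\rceil$, group the cells into cubes of $b^d$ cells, and let $\Pi$ average over cells.

A univariate polynomial of degree below $b$ with zero integral on $b$ disjoint open intervals has $b$ roots, so it vanishes. By tensorization, $\Pi$ is injective on polynomials of degree below $b$ on each cube. Equivalence of norms and scaling give $\|\Pi g\|_2\ge c'\|g\|_2$ for these piecewise polynomials $g$, with $c'=c'(b,d)\in(0,1]$.

Take $g$ to be the piecewise Taylor polynomial of $p-q$, so that $\|p-q-g\|_\infty\le C'h^s$. Then
$$r=\|\Pi(p-q)\|_2\ge c'\rho-2C'h^s\ge c'\rho/2$$
when $c_0$ is small. ∎

*Proof of Lemma 2.* **(i)** The function $\varphi$ is increasing, and
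$$\varphi((1+t)z)-\varphi(z)\le Ht,\qquad\varphi(z)-\varphi((1-t)z)\le-H\log(1-t)\le2Ht.$$
This gives the monotonicity and the increments. Comparing $(A,A')$ with an independent copy one coordinate at a time (the Efron–Stein inequality) gives the variance bound.

**(ii)** By antisymmetry, assume $u\ge0$. Write $\mathcal E=\mathcal E(A,A')$ and $G(x,y)=\mathbb E\varphi(\mathcal E)$. The Poisson generating function gives $\mathbb E\mathcal E=e^u$ and $\mathbb E\mathcal E^2\le e^{2u+\sigma^2}$. Differentiating the Poisson weights gives
$$\partial_xG=\mathbb E[\varphi((1+t)\mathcal E)-\varphi(\mathcal E)],\qquad\partial_yG=\mathbb E[\varphi((1-t)\mathcal E)-\varphi(\mathcal E)].\tag{5}$$

Hold $x+y$ fixed and regard $G$ as a function $g$ of $u$. Then $\bar w=g(u)-g(-u)$ and
$$g'=\frac{\mathbb E[\varphi((1+t)\mathcal E)-\varphi((1-t)\mathcal E)]}{2t}.$$
Since $1-z/H\le\varphi'(z)\le1$, throughout the domain of $g$ we have
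$$\max\{0,\ e^z-e^{2z+\sigma^2}/H\}\le g'(z)\le\min\{e^z,\,3H/2\}.$$
Integration gives the upper bounds on $\bar w$.

Put $u_0=\sigma^2+4$. For $z\le u_0$ we have $g'(z)\ge e^z/2$, so $\bar w\ge\sinh\min\{u,u_0\}$. As $\sinh u_0\ge6u_0$, this proves $\bar w\ge u$ for $u\le6u_0$.

For $u>6u_0$, use $\varphi(z)\ge H\log(z/H)$ and $\mathbb E\log\mathcal E\ge u-\sigma^2$. These give
$$g(u)\ge H(u-\sigma^2-\log H)\ge Hu/2.$$
Since $g(-u)\le e^{-u}\le1$, again $\bar w\ge u$.

**(iii)** Assume $u\ge0$. The negative part of $w_t(A,A')$ is at most $\mathcal E(A',A)$, and it vanishes when $A=A'=0$. Its mean is therefore at most $e^{-u}-e^{-(x+y)}\le\min\{1,x+y\}$.

**(iv)** By (i), both partial derivatives of $\bar w$ are at most $3Ht$ in absolute value. This gives the first bound.

Since $\varphi$ is concave and $\varphi(0)=0$, (5) implies $|\partial_xG|,|\partial_yG|\le tG$ everywhere. Moving both arguments by at most $\zeta$ thus multiplies $G$ by a factor in $[e^{-2t\zeta},e^{2t\zeta}]$. The second bound follows from $\bar w=G(x,y)-G(y,x)$ and $G(x,y)+G(y,x)\le|\bar w|+2$. ∎

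### B.4 Proof of Theorem 2(a)

Extend each set by independent unattacked points, and analyze the version of the test that never stops in line 3. The actual test differs only when a set is too short, and then it accepts. By Chebyshev's inequality this has probability at most $12/n_{\rm te}\le12/\Gamma$.

**Validity.** Under the null, condition on block 1 and on the totals $A_{2k}+A'_{2k}$. The memberships of the block-2 points in the two sets are then independent fair coins.

By antisymmetry, $T$ has mean zero. By Lemma 2(i), changing one coin in cell $k$ changes $T$ by at most $6H|W_{1k}|/n_2$. McDiarmid's inequality gives $\Pr(T>\tau)\le e^{-\ell}=\alpha$ when $\tau>0$. When $\tau=0$, we also have $T=0$ and the test accepts.

**Parameter bounds.** For the power bound we may assume that $\Gamma\ge1$ and that $\chi$ is below a small constant. Put $m_i=\mu_it_i$. By construction, $\mu_1\gtrsim\mu$ and $\mu_1\ge\mu_2/2$. If block 1 comes from the test pair, then also $\mu_2\ge\mu_1$. Further, $H^4\lesssim e^{v/2}\lesssim\sqrt\Gamma$.

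We need two more facts. The first is that
$$\text{either }\max\{m_1,m_2\}\le1/\rho\quad\text{or}\quad H\lesssim1.\tag{6}$$
Indeed, if $\mu<\rho^{-2}$, then $\mu_i\le N\rho^{d/s}=\mu$, so $m_i\le\sqrt{v\mu}\le1/\rho$. Otherwise $v=1$.

The second is that
$$\min\{1,\mu_i\}/m_i\lesssim1/m\quad\text{whenever }\mu_i\gtrsim\mu.\tag{7}$$
To see this, note that $v\ge1$ and $m=\max\{1,\min\{\mu,\sqrt{v\mu}\}\}$. If $\mu_i\le1$, then $t_i\gtrsim1$ and $m\lesssim1$. If $\mu_i>1$, then $m_i\gtrsim\min\{\mu_i,\sqrt{v\mu_i}\}\gtrsim m$.

**The clean statistic.** The clean counts are independent Poisson variables with means at most $B\mu_i$. Lemma 2 applies with $|u|=m_iz_k$. Hence $a_{ik}:=|\mathbb EW_{ik}|$ lies in $[z_k,3Hz_k]$, and the two blocks have means of the same sign. By Lemma 1,
$$S:=\mathbb ET=\frac1K\sum_ka_{1k}a_{2k}\ge r^2\gtrsim\rho^2.$$

Lemma 2(i) gives $\operatorname{Var}W_{ik}\lesssim H^2/\mu_i$. Therefore
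$$\operatorname{Var}T\lesssim\frac{H^4}K\Big(\frac1{\mu_1\mu_2}+\frac{r^2}{\mu_1}+\frac{r^2}{\mu_2}\Big)\lesssim\frac{H^4}{n_2}\Big(\frac1{\mu_1}+r^2\Big)\lesssim\frac{H^4r^4}{n_{\rm te}\mu\rho^4}\lesssim\frac{S^2}{\ell\sqrt\Gamma}.\tag{8}$$
The third step uses $r\gtrsim\rho$ and $\mu\rho^2\le1$.

We also have
$$(\rho+a_{1k})(\rho+a_{2k})\lesssim\rho^2+a_{1k}a_{2k}.\tag{9}$$
If $z_k\ge\rho$, this holds because both $a_{ik}\ge\rho$. If $z_k<\rho$, then (6) and the upper bounds in Lemma 2(ii) give $a_{ik}\lesssim\rho$.

**The effect of an attack.** Put $\eta=\epsilon/h$. Then $\eta\lesssim\chi m\rho^2\le\chi\rho$, so we may assume $\eta\le\rho\le1/2$.

Let $A^+_{ik}$ count the clean points of the first set that lie within $\epsilon$ of $I_k$. Let $A^-_{ik}$ count those whose $\epsilon$-ball lies in $I_k$. Define $A'^\pm_{ik}$ likewise for the second set. These counts are Poisson, with means within $\zeta\lesssim\mu_i\eta$ of the original means.

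Every attacked count lies between its two bounds. By monotonicity, every attack satisfies
$$|\tilde W_{ik}-W_{ik}|\le O_{ik}:=\frac{w_{t_i}(A^+_{ik},A'^-_{ik})-w_{t_i}(A^-_{ik},A'^+_{ik})}{m_i}.$$
If block 1 is the training pair, take $O_{1k}=0$ instead. These bounds depend only on clean data, so they are independent between the two blocks.

In the first case of (6), $t_i\zeta\lesssim1$, and the second bound in Lemma 2(iv) gives $\mathbb EO_{ik}\lesssim\eta(1+a_{ik}/\rho)$. In the second case, the first bound gives $\mathbb EO_{ik}\lesssim\eta$. In both cases,
$$\mathbb EO_{ik}\lesssim\chi m\rho\,(\rho+a_{ik}).$$

By Lemma 2(iii) and (7),
$$\mathbb E|W_{ik}|\lesssim a_{ik}+\frac1m\le\frac{\rho+a_{ik}}{m\rho}.$$
This holds for $i=1$, and also for $i=2$ whenever block 1 can be attacked. Using (9) and $m\rho\le1$, we obtain
$$\mathbb E\sup_{\text{attacks}}|\tilde T-T|\le\frac1K\sum_k\mathbb E\big[|W_{1k}|O_{2k}+O_{1k}|W_{2k}|+O_{1k}O_{2k}\big]\lesssim\chi(\rho^2+S)\lesssim\chi S.\tag{10}$$

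**The attacked threshold.** The attacked total of block 2 in cell $k$ is at most $A^+_{2k}+A'^+_{2k}$, which has mean $\lesssim\mu_2$. By Lemma 2(i),
$$\mathbb E\sup\tilde W_{1k}^2\le\frac{9H^2}{\mu_1^2}\,\mathbb E\big[(A^+_{1k}-A'^-_{1k})^2+(A^-_{1k}-A'^+_{1k})^2\big]\lesssim H^2\Big(\frac1{\mu_1}+z_k^2+\eta^2\Big).$$
Independence of the blocks, the bound $\eta\lesssim r$ and the last steps of (8) give
$$\mathbb E\sup\tilde\tau^2\lesssim\frac{H^4\ell}{n_2}\Big(\frac1{\mu_1}+r^2\Big)\lesssim\frac{S^2}{\sqrt\Gamma}.\tag{11}$$

**Conclusion.** Apply Markov's inequality to (8), (10) and (11). Outside an event of probability $\lesssim\Gamma^{-1/2}+\chi$, each of $|T-S|$, $\sup|\tilde T-T|$ and $\sup\tilde\tau$ is at most $S/4$. Then $\tilde T\ge S/2>\tilde\tau$ for every attack. ∎

### B.5 Proof of Theorem 2(b)

We use the construction of Section 3.3. Take $\rho_0$ small enough that $\gamma\le1/2$ and that the number of cells $K'=h^{-d}/2$ is at least $80$.

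**The prior.** The reservoir has mass in $[1/2,3/4]$, so $p_\xi,q_\xi\le3/2$. The difference $q_\xi-p_\xi=(\gamma/2)\sum_k\xi_k\psi_k$ has Hölder constant at most a fixed multiple of $\gamma h^{-s}$. This is at most $L$ when $C_0$ is large.

If at least $K'/2$ of the $\xi_k$ are nonzero, then $\|p_\xi-q_\xi\|_2^2\ge\gamma^2\|\psi\|_2^2/16=\rho^2$. By Chebyshev's inequality,
$$\Pr\big((p_\xi,q_\xi)\in\mathcal A(\rho)\big)\ge1-8/K'\ge0.9.\tag{12}$$

**Comparison with a null law.** Let $\mathsf P_1$ be the law of the training pair and the attacked test pair under (3) and Algorithm 1. Under $\mathsf P_0$, draw $\xi$ and the training pair in the same way, but draw both test sets from $p_\xi$ with no attack. Validity gives $\mathsf P_0(\mathcal J=1)\le\alpha$.

The densities $p_\xi$ and $q_\xi$ give every label the same mass. So the data generating $\mathcal G_0$ have the same law in both experiments. Given these data, the second test set under $\mathsf P_0$ consists of independent points, each uniform on its labeled region.

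In the first experiment, given $\mathcal G_{i-1}$, a point $Y_i$ with label $k$ has density $1+\gamma\pi_i\psi_k$ relative to the uniform law on $I_k$. The map in line 3 of Algorithm 1 has exactly this Jacobian. It is increasing in the first coordinate and is the identity near the boundary of $I_k$, so it is a bijection of $I_k$. When applied, it therefore makes $\tilde Y_i$ conditionally uniform, and it moves the point by at most $\gamma h|\pi_i|\le\epsilon$.

When the map is not applied, the conditional KL divergence from uniform is at most the chi-square divergence, which is at most $\gamma^2\pi_i^2$. Earlier attacked points are $\mathcal G_{i-1}$-measurable. The chain rule and the convexity of KL now give
$$D:=\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\gamma^2\sum_{i=1}^{n_{\rm te}}\mathbb E\Big[\pi_i^2\,\mathbf 1\Big\{|\pi_i|>\frac\epsilon{\gamma h}\Big\}\Big].\tag{13}$$

It suffices to show $D\le\ell/20$. Indeed, apply the entropy inequality $\mathbb E_1F\le D+\log\mathbb E_0e^F$ with $F=\ell\mathcal J/2$. Since $\mathbb E_0e^F\le1+\sqrt\alpha-\alpha\le5/4$, it gives
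$$\mathsf P_1(\mathcal J=1)\le\frac1{10}+\frac{2\log(5/4)}{\log4}<0.43.$$
By (12), some pair in $\mathcal A(\rho)$ then has power at most $0.43/0.9<1/2$ under this attack.

**The posterior mean.** Fix $i$ and let $k$ be the label of $Y_i$. Define
$$\lambda_\pm=\prod_y\big(1\pm\gamma\psi_k(y)\big),\qquad Z=\log(\lambda_+/\lambda_-).$$
The products run over the training points from $\mathbb Q$ and over $Y_1,\dots,Y_{i-1}$. Let $N_k$ be the number of points with label $k$ among all $2N$ points.

Given $\mathcal G_{i-1}$ and the other coordinates of $\xi$, the posterior weights of $\xi_k=1,-1,0$ are proportional to $\lambda_+,\lambda_-,\lambda_0$, where
$$\lambda_0\ge2^{N_k}(1-h^d)^{2N}\ge2^{N_k}e^{-4Nh^d}.$$
This is because setting $\xi_k=0$ doubles the mass of $I_k$ and multiplies the reservoir mass by at least $1-h^d$.

We have
$$\frac{|\lambda_+-\lambda_-|}{\lambda_++\lambda_-}=\Big|\tanh\frac Z2\Big|\le\frac{|Z|}2,\qquad|Z|\le3\gamma N_k,\qquad\lambda_\pm\le(3/2)^{N_k}.$$
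Averaging over the other coordinates of $\xi$ yields $|\pi_i|\le|Z|/2$ and
$$|\pi_i|\le\tfrac32\gamma N_k\min\big\{1,\,2e^{4Nh^d}(3/4)^{N_k}\big\}\lesssim\gamma(1+Nh^d).\tag{14}$$

Now suppose $\mu<\rho^{-2}$, so that $Nh^d\asymp\mu$ and $\gamma^2\mu\lesssim1$. Given $\xi$ and the label of $Y_i$, the variable $Z$ is a sum of at most $N$ independent terms $Z_j$. Each term vanishes off $I_k$ and equals $2\gamma\psi_k+O(\gamma^3)$ on $I_k$. Since $\int\psi_k=0$,
$$|Z_j|\le3\gamma,\qquad|\mathbb EZ_j|\lesssim\gamma^2h^d,\qquad\mathbb EZ_j^2\lesssim\gamma^2h^d.\tag{15}$$
In particular, $\mathbb E\pi_i^2\lesssim\gamma^2\mu+\gamma^4\mu^2\lesssim\gamma^2\mu$.

**The case $\Gamma\le c$.** The bound $\mathbb E\pi_i^2\lesssim\gamma^2\mu$ also holds when $\mu=\rho^{-2}$, because $|\pi_i|\le1$. So (13) gives $D\lesssim n_{\rm te}\gamma^4\mu\asymp\Gamma\ell$. Hence $D\le\ell/20$ when $c$ is small.

**The case $\chi\ge C$.** The cutoff in (13) satisfies $\epsilon/(\gamma h)\asymp\chi m\gamma$. If $m=1/\rho$, it exceeds $1$ for large $C$, and $D=0$.

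Otherwise $\mu<\rho^{-2}$ and $m=\max\{1,\min\{\mu,\sqrt{\mu\Lambda}\}\}$. If $\mu\le\Lambda$, then $m=\max\{1,\mu\}$. By (14) we have $|\pi_i|\lesssim\gamma m$, so again $D=0$ for large $C$.

It remains to treat $\mu>\Lambda$, where $m=\sqrt{\mu\Lambda}$. Put $z=Z/(\gamma\sqrt\mu)$. The summands of $\pm2\sqrt\Lambda\,z$ are bounded by $6$. Using $e^x\le1+x+O(x^2)$ on $[-6,6]$ together with (15), we get
$$\mathbb Ee^{\pm2\sqrt\Lambda z}\le e^{C'\Lambda}$$
for a constant $C'$.

If $|\pi_i|$ exceeds the cutoff, then $|z|>c'\chi\sqrt\Lambda$ for a constant $c'>0$. Since $z^2\le e^{|z|}$ and $\Lambda\ge1$,
$$z^2\,\mathbf 1\{|z|>c'\chi\sqrt\Lambda\}\le e^{2\sqrt\Lambda|z|-c'\chi\Lambda}.$$
Substituting into (13) and using $\Gamma\le e^\Lambda$ gives
$$D\lesssim\Gamma\ell\,e^{(C'-c'\chi)\Lambda}\le\ell\,e^{(1+C'-c'\chi)\Lambda}.$$
Hence $D\le\ell/20$ when $C$ is large. ∎

## C. Related Works

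**Two-sample tests without attack.** The rate for smooth densities, the binning lemma and the use of random bumps are due to Ingster (1987) and Arias-Castro et al. (2018). The covering argument in Theorem 1(b) follows Liu et al. (2020).

The condition $\Gamma\gtrsim1$ has the same form as the sample-size trade-off for likelihood-free testing (Gerber & Polyanskiy, 2022; Gerber et al., 2023), and we do not claim it as new. Gerber et al. (2023) also learn a set whose masses under the two distributions differ by order $\rho^2\min\{\mu,\sqrt\mu,1/\rho\}$. That expression is the closest precursor of (2). They consider no attack, and their expression has neither the floor at $1$ nor the factor $\sqrt\Lambda$.

**Robust hypothesis tests.** The threat model and max-min kernel training come from Xu et al. (2022). Theorem 1(b) analyzes a version of their training objective without variance normalization. Schrab & Kim (2025) obtain optimal MMD separation rates when some points are replaced. Canonne et al. (2023) show that adaptive replacement is strictly stronger than oblivious replacement for Gaussian mean testing. Sun & Zou (2022) and Kania et al. (2025) enlarge the hypotheses to neighborhoods of distributions. In contrast, our adversary moves every point after seeing the sample.

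**Bounded perturbations.** Chao & Dobriban (2023) study estimation under Wasserstein contamination and use transport maps in their lower bounds. The function $f^\epsilon$ in Appendix B.2 is the standard description of worst-case expectations over $\infty$-Wasserstein balls (Kuhn et al., 2024). Smirnov (2024) builds data-dependent attacks on Gaussian samples whose output has the null law. Algorithm 1 has a similar aim, but it must erase a non-parametric signal about which the tester already has clean information.

**Proof techniques.** Sequential transport goes back to Rosenblatt (1952), and Talagrand (1996) combined it with the chain rule for entropy. The decoy cells adapt the use of heavy elements to hide light ones in closeness testing (Batu et al., 2013). Emphasizing moderately extreme cells is in the spirit of higher criticism (Donoho & Jin, 2004).
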